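# A Lower Bound on the Number of Newton Systems Needed by Randomised Algorithms for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd showed that the primal-dual affine-scaling method can need about $n^{1/3}$ iterations on a linear program with $n$ inequalities, even when started on the central path. We obtain this exponent, up to an arbitrarily small loss, for every deterministic or randomised algorithm that learns about the constraint matrix only through matrix-vector products and exact solutions of diagonally scaled Newton systems. Scalings and right-hand sides are arbitrary, and memory and computation are free. For fixed $\epsilon>0$ and large $n$, such an algorithm needs $n^{1/3-\epsilon}$ of these queries in the worst case to reduce the duality gap from $n$ to $1/n$. If it may submit $n^\alpha$ queries at a time, for fixed $0\le\alpha<1$, it still needs $n^{(1-\alpha)/3-\epsilon}$ rounds.

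The hard problems are drawn from a fixed distribution. Their near-optimal solutions reveal the end of a long chain of table look-ups, and we show that one round of queries advances along this chain by at most one step.

**Key words:** Linear Programming, Interior-Point Algorithms, Randomised Algorithms, Lower Bounds.

**Running Header:** A Lower Bound for Randomised Algorithms

## 1 Introduction

An interior-point method spends most of its effort on linear systems formed from the constraint matrix and a diagonal scaling. From a well-centred start, $O(\sqrt n\,t)$ such systems reduce the duality gap of a problem with $n$ inequalities by a factor of $\exp(t)$ [11, 13]. Lee and Sidford [12] replaced $n$ by the rank of the matrix, up to logarithmic factors. Their method is randomised: it chooses its scalings with the help of systems with random right-hand sides. Observed iteration counts are far smaller than either bound, and one may ask whether a better use of the same systems could guarantee polylogarithmic growth in $n$.

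Todd [19] ruled this out for the primal-dual affine-scaling method. With any symmetric step size rule that does not inspect the data, it can take about $n^{1/3}$ iterations to gain a factor of twenty. Todd and Ye [20] extended the bound to a class of long-step methods. Redundant Klee–Minty cubes give bounds for path-following methods [5], including $n^{1/2-\epsilon}$ for a predictor-corrector variant [14]. With data of exponential length, path following can take exponentially many iterations [1, 2]. Each of these results prescribes either the search directions or a region containing the iterates. There are also bounds for arbitrary algorithms using matrix-vector products [3, 6, 17], but they do not allow linear systems to be solved at unit cost.

Todd's proof suggests a broader question. In the spirit of Nemirovsky and Yudin [15], he regards each pair of search directions as a piece of information about an otherwise unknown matrix. How many such pieces does *any* algorithm need? His adversary builds the matrix in response to the algorithm's choices, so the argument does not apply when those choices are random.

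We prove that $n^{1/3-\epsilon}$ queries are necessary to reduce the gap from $n$ to $1/n$, for every randomised algorithm whose only access to the matrix is through products and Newton systems. The answers are exact, the iterates need not be feasible or central, and all past answers may be combined in any way. Thus no algorithm of this kind has a bound of the form $n^{1/3-\epsilon}\,\mathrm{poly}(t)$. No complexity-theoretic hypothesis is used.

The proof adapts the pointer-chasing argument of communication complexity [16], and has to overcome two difficulties. First, an exact real answer can encode arbitrarily many bits. We show that a tiny random perturbation of the matrix prevents this, even for solutions of linear systems. Second, the classical encoding of a computation as a linear program [7] lets errors grow exponentially with the number of steps. We use local distributions, as in Sherali and Adams [18], and control errors with algebraic fingerprints. That idea comes from work on refereed games and no-signalling proofs [8, 10], and was applied to linear programming, with quasi-polynomial size, by Kalai, Raz and Regev [9]. To reach the exponent $1/3$ we need a much smaller encoding, which we obtain by spreading the seeds of a fingerprint over time.

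Section 2 defines the algorithms and bounds the information in their queries. Section 3 constructs the problems. Section 4 shows by induction that near-optimal solutions follow the encoded computation, and Section 5 derives the lower bound. Section 6 discusses its scope.

The result is asymptotic, and its constants are very large. Unlike Todd's, it concerns a polynomial rather than a constant reduction of the gap. It also leaves room between the exponents $1/3$ and $1/2$.

## 2 Algorithms Based on Newton Systems

Let $A\in\mathbb R^{m\times n}$ have full row rank, let $e$ be the vector of ones, and set $b=Ae$ and $c=e$. We consider

$$
(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.
$$

The point $x=s=e$, $y=0$ is on the central path and has duality gap $n$. Since $b^Ty=n-e^Ts$, problem $(D)$ minimises the sum of the slacks.

A *query* is one of the following.

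- A *product*: the algorithm submits $\xi$ and $\eta$, and receives $A\xi$ and $A^T\eta$.
- A *Newton system*: it submits a positive diagonal matrix $D$ and vectors $f,f'$, and receives the exact solution of
$$
A\xi=f,\qquad A^T\eta-D^{-2}\xi=f'. \tag{2.1}
$$

System (2.1) includes the usual feasible and infeasible search directions, projection onto the null space of $AD$, and the normal equations with matrix $AD^2A^T$.

An algorithm is given $m,n,b,c$ and works in *rounds*. In each round it submits a list of queries. These queries, and its final output, are arbitrary measurable functions of its random choices and the answers from earlier rounds. We fix the random choices until the end of Section 5.

Our matrices have the form

$$
A=\begin{pmatrix}A_0&C_1&C_2&\cdots\\ &A_1&&\\ &&A_2&\\ &&&\ddots\end{pmatrix},\qquad \operatorname{rank}C_g\le w. \tag{2.2}
$$

We call $A_1,A_2,\ldots$ the *blocks*. All entries of $A$ are known, except that each block $A_g$ contains a known multiple of $H_g^T$, where $H_g\in\mathbb R^{2M\times M}$ is hidden. We require $A$ and all blocks to have full row rank for every value of the $H_g$. A *local query* is a query with a block in place of $A$.

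**Proposition 2.1** *A query to $A$ can be answered using at most $w+1$ local queries to each block, all chosen before any of them is answered.*

**Proof.** This is immediate for a product. In (2.1), the equations belonging to block $g$ are

$$
A_g\xi_g=f_g,\qquad A_g^T\eta_g-D_g^{-2}\xi_g=f'_g-C_g^T\eta_0.
$$

Solve them with right-hand side $(f_g,f'_g)$, and with $(0,f'')$ for each $f''$ in a basis of the range of $C_g^T$. This gives $(\xi_g,\eta_g)$ as an affine function of $\eta_0$. The remaining equations have known coefficients, and substitution yields a known nonsingular system for $(\xi_0,\eta_0)$. □

We may therefore suppose that each round consists of local queries. The list of all their answers so far is the *record*. Put $N=2M^2$, and identify $\mathbb R^{2M\times M}$ with Euclidean space $\mathbb R^N$.

**Proposition 2.2** *Suppose each block receives at most $L$ local queries. The values of $H=(H_g)$ producing a given record form a product of affine subspaces $\mathcal A_g$, each of codimension at most $3ML$. There are a measure $\mu$ on records and polynomials $P_g$ on $\mathcal A_g$, of degree at most $3ML$, such that*

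$$
\int\varphi(H)\,dH=\int\Big(\int_{\prod_g\mathcal A_g}\varphi(H)\prod_g|P_g(H_g)|\Big)\,d\mu \tag{2.3}
$$

*for all measurable $\varphi\ge0$. Both $\mathcal A_g$ and $P_g$ are determined by the queries to block $g$ and their answers.*

**Proof.** Start with $\mathcal A_g=\mathbb R^N$ and $P_g=1$, and treat the local queries one at a time. Given the earlier answers, the next query is fixed and concerns one block. Let $h$ be affine coordinates on its current $\mathcal A_g$.

Two hidden matrices give the same solution $(\xi,\eta)$ exactly when their difference annihilates the relevant part of $\xi$ on the left and that of $\eta$ on the right. The same criterion holds for a product, with $\xi,\eta$ the submitted vectors. Thus the points giving the same answer as $h$ form a fibre $h+\ker B(h)$. Here $B(h)$ has $3M$ rows and is constant on fibres, and its entries are rational functions without real poles.

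Choose a largest square submatrix of $B$ whose determinant is not identically zero, and let $d\le3M$ be its order. Discard the fibres on which this determinant vanishes; their union is a null set. Write $h=(h',h'')$, where $h'$ corresponds to the chosen columns. Each remaining fibre contains exactly one point $(h_0,0)$ and consists of the points

$$
(h_0+\Psi(h_0)h'',\ h''),
$$

where $h_0$ ranges over an open subset of $\mathbb R^d$ and the matrix $\Psi(h_0)$ is smooth in $h_0$.

This parametrisation by $(h_0,h'')$ is one-to-one. Its Jacobian is a $d\times d$ determinant with entries affine in $h''$, so on each fibre it is a polynomial of degree at most $d$. Multiply $P_g$ by this polynomial. The change-of-variables formula then gives (2.3) for the longer record, with factors constant on fibres absorbed into $\mu$. All choices can be made by fixed rules, and hence measurably. □

We now make the hidden matrices random. A *table* is a uniformly random matrix $X\in\{0,1\}^{M\times M}$. Each block is assigned a table, and

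$$
H_g=\begin{pmatrix}X\\-X\end{pmatrix}+Z_g, \tag{2.4}
$$

where $Z_g$ is uniform in the ball of radius $\sigma\le1$ about zero. All tables and all $Z_g$ are independent. A *unit* is a table together with the matrices $H_g$ of its blocks. The *bias* of a random bit is the absolute difference between the probabilities of its two values.

We use the following inequality of Brudnyi and Ganzburg [4]. If $V\subset\mathbb R^a$ is a convex body, $V'\subset V$ has positive measure, and $P$ is a polynomial of degree at most $d$, then

$$
\sup_V|P|\le\Big(\frac{4a\operatorname{vol}V}{\operatorname{vol}V'}\Big)^d\sup_{V'}|P|.
$$

Taking for $V'$ the set where $|P|$ is at most twice its mean gives

$$
\sup_V|P|\le2(8a)^d\operatorname{mean}_V|P|. \tag{2.5}
$$

**Theorem 2.1** *Suppose each table is assigned to at most $J$ blocks, and each block receives at most $L$ local queries, where $1\le L\le M/3$. Given the record, the units are independent, and the law of each is determined by the queries to its own blocks and their answers. For each table, with probability at least $1-\exp(-M)$, the average conditional bias of its entries is at most*

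$$
\Big(\frac{8JL\ln(256M^4/\sigma)}{M}\Big)^{1/2}. \tag{2.6}
$$

**Proof.** The prior density is a product over units, so the assertions about units follow from (2.3).

Let $\ell_g(X)$ be the integral over $\mathcal A_g$ of $|P_g|$ times the density of $H_g$ given $X$. Define $\ell_g^*$ in the same way, using the uniform density on the ball of radius $2N$ about zero. We claim that

$$
\ell_g(X)\le\Gamma\ell_g^*,\qquad \Gamma:=(256M^4/\sigma)^{3ML}. \tag{2.7}
$$

We may assume $\ell_g(X)>0$, so that $\mathcal A_g$ passes within $\sqrt N+1$ of zero. Put $a=\dim\mathcal A_g\ge N/2$, let $V$ be the section of the large ball by $\mathcal A_g$, and let $\Omega_a$ be the volume of the unit ball in $\mathbb R^a$. Then

$$
\operatorname{vol}V\ge\Omega_a(2N)^a(1-1/N)^{a/2}\ge\tfrac12\Omega_a(2N)^a.
$$

The section of the small ball lies in $V$ and has volume at most $\Omega_a\sigma^a$. By (2.5),

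$$
\ell_g(X)/\ell_g^*\le2(2N/\sigma)^{N-a}\cdot2(8N)^{3ML}\le\Gamma.
$$

Now fix a table. Let $\ell(X)$ and $\ell^*$ be the products of these quantities over its blocks, and let $\bar\ell$ be the average of $\ell(X)$ over $X$. The conditional law of the table has density $\ell(X)/\bar\ell$ relative to the uniform law. The record has density $\bar\ell\ell'$ with respect to $\mu$, where $\ell'$ comes from the other units.

The function $\ell^*\ell'$ is also a probability density: it describes the record when this table's blocks are drawn from the large ball. Hence $\bar\ell<\exp(-M)\ell^*$ has probability at most $\exp(-M)$. Outside this event, (2.7) bounds the relative entropy of the conditional law from uniform by

$$
M+J\ln\Gamma\le4JML\ln(256M^4/\sigma).
$$

By subadditivity of entropy and Pinsker's inequality, this relative entropy is at least half the sum of the squared biases of the $M^2$ entries. The Cauchy–Schwarz inequality gives (2.6). □

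## 3 A Family of Linear Programs

Fix integers $r\ge1$ and $r'\ge0$, and define the constants

$$
k=2r+2,\qquad K=2k(r+r'+9),\qquad R=(r+1)(K+5).
$$

Given $n$, let $Q$ be the largest power of two for which $q:=Q^R$ satisfies $q^{3r+r'+40}\le n$. With $\log$ denoting the binary logarithm, set

$$
T=q^r,\quad p=q^{r'},\quad M=q^9Tp,\quad w=2k\log M=K\log q,\quad \sigma=n^{-2}. \tag{3.1}
$$

We take $n$ so large that $Q$ exceeds each of the finitely many polylogarithmic factors below. Let $\mathbb F$ be the field with $Q$ elements.

The program encodes a computation of $T$ steps. Its quantities, which we call *observables*, are state bits, look-up bits and symbols.

**States and look-ups.** At time $\tau=0,\ldots,T$ the state $z_\tau$ has $w$ bits $z_{\tau,i}$. We read it as $k$ addresses, each naming a row and a column of a table. For $\tau\ge1$ there are look-up bits $o_{\tau,i,l}$, with $i\le w$ and $l\le k$. The defining relations of the state bits are

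$$
z_{0,i}=0,\qquad z_{\tau,i}=o_{\tau,i,1}\oplus\cdots\oplus o_{\tau,i,k}.
$$

**Symbols.** We also divide $z_\tau$ into $K$ segments of $\log q$ bits. For $d\le K$, $a\le3R$ and $\rho_1,\ldots,\rho_a\in\mathbb F$ there is a symbol $h_{\tau,d}(\rho_1,\ldots,\rho_a)\in\mathbb F$. Its defining relation sets it equal to the value at $\rho_a$ of a polynomial. The coefficients of this polynomial are the bits of segment $d$, followed, if $d>1$, by

$$
h_{\tau,d-1}(\rho_1,\ldots,\rho_{a'}),\qquad 1\le a'<a.
$$

The *parents* of a state bit or symbol are the other observables in its defining relation. Note that the parents of a symbol do not depend on $\rho_a$.

For a *seed* $\rho\in\mathbb F^a$, the *fingerprint* $F_\tau(\rho)$ consists of the symbols $h_{\tau,K}(\rho_1,\ldots,\rho_{a'})$ with $a'\le a$. It is *short* if $a=R$ and *long* if $a=3R$. There are $q$ short seeds and $q^3$ long seeds.

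**Periods and contexts.** The interval $[0,T]$ is the *period* of level $r$. A period $I=[\tau_0,\tau_q]$ of level $j\ge1$ is divided into $q$ equal periods $I_l=[\tau_{l-1},\tau_l]$ of level $j-1$. Its *marked times* are $\tau_0,\ldots,\tau_q$. A period of level zero is a single step, and its marked times are its two ends.

Each period has a *context*, which is a set of symbols. The context of $[0,T]$ is empty, and

$$
\mathcal C(I_l)=\mathcal C(I)\cup F_{\tau_0}(\rho^{(l)}), \tag{3.2}
$$

where $\rho^{(1)},\ldots,\rho^{(q)}$ are the short seeds. Thus the subperiods fingerprint the same state, each with a different seed. A context has at most $q^r=T$ assignments. Write $\mathcal C_\tau$ for the context of $[\tau-1,\tau]$.

**True values.** There is a table $X^{\tau,\beta,i,l}$ for each look-up bit $o_{\tau,i,l}$ and each assignment $\beta$ to $\mathcal C_\tau$. The *true value* of $o_{\tau,i,l}$ is found in the table belonging to the true assignment $\beta$, at the $l$th address of the true state $z_{\tau-1}$. Since $\mathcal C_\tau$ involves only times before $\tau$, this rule and the defining relations determine all true values.

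We now describe the variables and constraints of $(D)$.

**Local distributions.** A *packet* at time $\tau$ is either

- a state bit or symbol of time $\tau$, together with its parents; or
- one bit of $z_\tau$, together with the symbols $h_{\tau,d_a}(\rho_1,\ldots,\rho_a)$, $1\le a\le3R$, for some long seed $\rho$ and some $d_1,\ldots,d_{3R}$.

Every fingerprint lies in a packet. At each time there are at most $q^4$ packets, each with at most $q^4$ assignments. A *bag* is the union of a context $\mathcal C(I)$ and four packets from marked times of $I$.

Write all observables in binary. Introduce a variable $y_U$ for each nonempty set $U$ of digits contained in some bag. For each bag $S$ and assignment $\omega$ to its digits, impose

$$
1+\sum_{\emptyset\ne U\subseteq S}y_U\prod_{i\in U}(-1)^{\omega_i}\ \ge\ 0. \tag{3.3}
$$

For fixed $S$ these slacks sum to the number of assignments. Dividing by that number gives a probability distribution, whose marginals are given by the same formula. So an event $G$ determined by the observables of one bag has a probability $\Pr[G]$, which is affine in $y$ and independent of the bag used. There need not be a joint distribution of all observables.

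For every defining relation we write down the equation

$$
\Pr[\text{the relation fails}]=0. \tag{3.4}
$$

**Blocks.** There is one block for each look-up bit $o=o_{\tau,i,l}$, long seed $\rho$, and assignment $\omega$ to $\mathcal C_\tau\cup F_{\tau-1}(\rho)$. Its table is $X=X^{\tau,\beta,i,l}$, where $\beta$ is the restriction of $\omega$ to $\mathcal C_\tau$. Each table is thus assigned to at most $q^6$ blocks.

Let $G$ be the event that $\omega$ occurs. Index rows $\iota$ and columns $\kappa$ by binary strings. Below, "row digit" and "column digit" refer to the $l$th address of $z_{\tau-1}$. The block has its own variables

$$
u,v\in[-1,1]^M,\qquad u'\in[0,1]^M,\qquad v^+,v^-\in[0,w]^M,
$$

and the equations

$$
u=u',\qquad \sum_\kappa u'_\kappa=\Pr[G],\qquad \sum_{\kappa:\kappa_j=1}u'_\kappa=\Pr[G\wedge\text{column digit }j=1]\quad\text{for all }j, \tag{3.5}
$$

$$
Xu=v, \tag{3.6}
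$$

$$
\sum_j\Pr[G\wedge\text{row digit }j\ne\iota_j]\ \pm\ \big(v_\iota-\Pr[G\wedge o=1]\big)=v^\pm_\iota\quad\text{for all }\iota. \tag{3.7}
$$

Each block variable is represented as the midpoint of its interval plus half the length times a coordinate $y_i$. Its bounds become the constraints $1\pm y_i\ge0$.

**The equations as inequalities.** Each equation in (3.4)–(3.7) has the form $\phi(y)=0$, with $\phi$ affine and $|\phi(0)|\le M$. Introduce one more variable $y_0$, put $\zeta=2M(1-y_0)$, and replace each equation by the two constraints

$$
\frac{\zeta\pm\phi(y)}{2M\pm\phi(0)}\ge0. \tag{3.8}
$$

In the $2M$ constraints arising from (3.6), replace the matrix $\binom{X}{-X}$ by the matrix $H_g$ of (2.4).

Every slack equals one at $y=0$, so the constraints have the form $e-A^Ty\ge0$. There are at most $2T$ periods, each with at most $16q^{20}$ bags, and each bag has at most $Tq^{16}$ assignments. The blocks contribute at most $q^7T^2M$ constraints, and (3.4) at most $2(T+1)q^4$. The total is below $q^{3r+r'+40}$, and we add zero columns to make it $n$.

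The matrix $A$ has the form (2.2). Indeed, outside variables enter a block only through $\zeta$, $\Pr[G]$, and the probabilities that $G$ holds with $o$ or an address digit equal to one. Hence $\operatorname{rank}C_g\le2\log M+3\le w$. The bounds on the block variables give each $A_g$ full row rank. If $A^Ty=0$, those bounds and (3.3) force all coordinates except $y_0$ to vanish, and (3.8) then forces $y_0=0$.

**Proposition 3.1** *If $y$ is feasible in $(D)$ and within $1/n$ of optimal, then each equation in (3.4)–(3.7) holds with error at most $\nu:=3/n$.*

**Proof.** The slacks other than (3.8) have constant sum. Thus $(D)$ minimises the sum $\Sigma$ of the slacks (3.8).

Concentrate every local distribution on the true values. In blocks with false $\omega$, set $u,u',v,v^\pm$ to zero. In the others, let $u=u'$ be the unit vector of the true column, and define $v$ and $v^\pm$ by (3.6) and (3.7). These values lie in their intervals: the bracket in (3.7) vanishes at the true row, and at every other row the sum is at least one. All equations hold exactly. With $\zeta=\sigma$ we obtain a feasible point of the perturbed problem with $\Sigma\le n\sigma=1/n$.

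Hence $\Sigma\le2/n$ at $y$. Each unperturbed equation contributes at least $2\zeta/(3M)$ to $\Sigma$, and there are at least $2M$ of them. So $\zeta\le2/n$, which bounds their errors. The errors in (3.6) are at most $\zeta+\sigma\sqrt M\le3/n$. □

## 4 The Inductive Step

Fix the instance and a point $y$ as in Proposition 3.1. An observable is *right* if it takes its true value, and *wrong* otherwise. A set of observables is right if all its members are. Let $E_I$ be the event that $\mathcal C(I)$ is right, and define

$$
W_\tau(G)=\sum_{i=1}^w\Pr[G\wedge z_{\tau,i}\text{ wrong}].
$$

Each union bound or division into cases below takes place within one bag. Put $\lambda=Q^{K+1}$.

**Proposition 4.1** *Let $\tau$ be a marked time of $I$, and let $a\in\{R,3R\}$.*

*(i) If $G$ is determined by $\mathcal C(I)$ and one packet from a marked time of $I$, then for every $\rho\in\mathbb F^a$,*

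$$
\Pr[G\wedge F_\tau(\rho)\text{ wrong}]\le Q\,(W_\tau(G)+\nu).
$$

*(ii) The average of $W_\tau(E_I\wedge F_\tau(\rho)\text{ right})$ over $\rho\in\mathbb F^a$ is at most*

$$
\lambda Q^{-a}W_\tau(E_I)+Q\nu.
$$

**Proof.** A wrong symbol either violates its defining relation, which has probability at most $\nu$, or has a wrong parent. Induction on $d$ bounds the probability that $G$ holds and a given symbol $h_{\tau,d}$ is wrong by $(3R)^d(W_\tau(G)+\nu)$. Summing over the fingerprint proves (i).

For (ii), fix a bit $z$ in segment $d_1$ of $z_\tau$. For $i=1,\ldots,a$, examine the symbol $h_{\tau,d_i}(\rho_1,\ldots,\rho_i)$. Put $d_{i+1}=d_i+1$ if it is wrong and $d_i<K$, and $d_{i+1}=d_i$ otherwise. A pattern $\pi\in\{\text{right},\text{wrong}\}^a$ of outcomes determines the symbols examined, and they lie in one packet with $z$.

Let $G_{\pi,i}$ be the event that $E_I$ holds, $z$ is wrong, and the first $i$ outcomes agree with $\pi$. Splitting on one outcome at a time gives

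$$
\Pr[E_I\wedge z\text{ wrong}\wedge F_\tau(\rho)\text{ right}]=\sum_\pi\Pr[G_{\pi,a}\wedge F_\tau(\rho)\text{ right}]. \tag{4.1}
$$

A pattern with $K$ or more wrong outcomes has one with $d_i=K$, and so contributes nothing.

On $G_{\pi,i-1}$ the $i$th symbol has a wrong parent. This parent is $z$ if $d_i=d_1$, and otherwise it is the symbol that caused the last increase. So the polynomial formed from the parents differs from the true polynomial. The two agree on at most a fraction $\theta:=(\log q+3R)/Q$ of $\mathbb F$. The joint distribution of these parents and the observables defining $G_{\pi,i-1}$ does not depend on $\rho_i$. Therefore, if $\pi_i$ is "right",

$$
\operatorname{mean}_{\rho_i}\Pr[G_{\pi,i}]\le\theta\Pr[G_{\pi,i-1}]+\nu.
$$

If $\pi_i$ is "wrong", we use $\Pr[G_{\pi,i}]\le\Pr[G_{\pi,i-1}]$. The average of (4.1) is thus at most

$$
2^a\big(\theta^{a-K}\Pr[E_I\wedge z\text{ wrong}]+a\nu\big).
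$$

Sum over $z$, and use $2^a\theta^{a-K}\le\lambda Q^{-a}$ and $w2^aa\le Q$. □

**Proposition 4.2** *Let $G$ be the event that $\mathcal C_\tau$ and a given long fingerprint $F_{\tau-1}(\rho)$ are right. Then*

$$
W_\tau(G)\le Q\,(W_{\tau-1}(G)+M\nu).
$$

**Proof.** Write $W=W_{\tau-1}(G)$. For a look-up bit $o$ of time $\tau$, consider its block for $\rho$ and the true assignment. Let $(\iota,\kappa)$ be the true address, so that the true value of $o$ is $X_{\iota\kappa}$.

By (3.5), the components of $u'$ other than $u'_\kappa$ sum to at most $W+2\nu\log M$. Then (3.5) and (3.6) give

$$
|v_\iota-X_{\iota\kappa}\Pr[G]|\le W+(M+2+2\log M)\nu.
$$

By (3.7), $|v_\iota-\Pr[G\wedge o=1]|\le W+\nu$. Hence

$$
\Pr[G\wedge o\text{ wrong}]=\big|\Pr[G\wedge o=1]-X_{\iota\kappa}\Pr[G]\big|\le2W+2M\nu.
$$

Each state bit has $k$ parents, so $W_\tau(G)\le wk(2W+2M\nu)+w\nu$. □

Now choose a long seed independently and uniformly for each time $\tau$. Let $\Phi_\tau$ be the event that the corresponding fingerprint is wrong. For the rest of this section, all probabilities are averaged over these seeds.

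Let $\tau$ be a marked time of $I$, and write $E=E_I$ and $P=\Pr[E\wedge\Phi_\tau]$. Splitting on $\Phi_\tau$ and applying Proposition 4.1(ii) gives $W_\tau(E)\le wP+\lambda q^{-3}W_\tau(E)+Q\nu$. Since $2\lambda\le q$, we obtain

$$
W_\tau(E)\le2Q(P+\nu). \tag{4.2}
$$

Substituting this into Proposition 4.1(ii), for long and then for short seeds, yields

$$
W_\tau(E\wedge\neg\Phi_\tau)\le2Q(\lambda q^{-3}P+\nu), \tag{4.3}
$$

$$
\sum_{l=1}^qW_\tau\big(E\wedge F_\tau(\rho^{(l)})\text{ right}\big)\le2Q(\lambda P+q\nu). \tag{4.4}
$$

Inequality (4.4) explains the choice (3.2). An error present at the start of a period passes the context test in few of the subperiods, so it has few chances to cause new errors.

Set $\Lambda=Q^4\lambda$, so that $q=\Lambda^{r+1}$, and define

$$
\gamma_j=\Lambda^{j+1}q^{-2},\qquad \delta_j=q^{2j+1}M\nu,\qquad 0\le j\le r.
$$

Note that $q^{-2}\le\gamma_j\le1/q$.

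**Inductive Hypothesis**

*Every period $I=[\tau',\tau'']$ of level $j$ satisfies*

$$
\Pr[E_I\wedge\neg\Phi_{\tau'}\wedge\Phi_{\tau''}]\le\gamma_j\Pr[E_I\wedge\Phi_{\tau'}]+\delta_j. \tag{4.5}
$$

**Theorem 4.1** *The inductive hypothesis holds for $0\le j\le r$.*

**Proof.** Write $E=E_I$ and $P=\Pr[E\wedge\Phi_{\tau'}]$. For $j=0$, Propositions 4.1(i) and 4.2 bound the left side of (4.5) by

$$
Q^2\big(W_{\tau'}(E\wedge\neg\Phi_{\tau'})+2M\nu\big).
$$

By (4.3), this is at most $\gamma_0P+\delta_0$.

Let $j\ge1$, and let $\tau_0,\ldots,\tau_q$ be the marked times. Let $\Theta_l$ be the event that $F_{\tau_0}(\rho^{(l)})$ is right, so that $E_{I_l}=E\wedge\Theta_l$. Define

$$
Y_l=\Pr[E\wedge\neg\Phi_{\tau_0}\wedge\Phi_{\tau_l}],\qquad
a_l=\Pr[E\wedge\neg\Phi_{\tau_0}\wedge\neg\Theta_l],\qquad
b_l=\Pr[E\wedge\Theta_l\wedge\Phi_{\tau_0}].
$$

Then $Y_0=0$, and we must bound $Y_q$. The context of $I$ and the fingerprints defining $\Phi_{\tau_0}$, $\Phi_{\tau_{l-1}}$, $\Phi_{\tau_l}$ and $\Theta_l$ lie in one bag. In that bag,

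$$
Y_l\le Y_{l-1}+a_l+\Pr[E_{I_l}\wedge\neg\Phi_{\tau_{l-1}}\wedge\Phi_{\tau_l}],
\qquad
\Pr[E_{I_l}\wedge\Phi_{\tau_{l-1}}]\le Y_{l-1}+b_l.
$$

The hypothesis for $I_l$ therefore gives

$$
Y_l\le(1+\gamma_{j-1})Y_{l-1}+a_l+\gamma_{j-1}b_l+\delta_{j-1}.
$$

Proposition 4.1(i), combined with (4.3) and (4.4), shows that

$$
\sum_la_l\le2Q^2\lambda q^{-2}P+3Q^2q\nu,\qquad \sum_lb_l\le2Q^2\lambda P+3Q^2q\nu.
$$

Since $(1+\gamma_{j-1})^q\le3$, we conclude that

$$
Y_q\le12Q^2\lambda\gamma_{j-1}P+18Q^2q\nu+3q\delta_{j-1}\le\gamma_jP+\delta_j.\qquad\square
$$

Apply the theorem to $[0,T]$, for which $E$ is the sure event. By (3.4), $W_0(E)\le w\nu$, so Proposition 4.1(i) gives $\Pr[\Phi_0]\le Q^2\nu$. Hence $\Pr[\Phi_T]\le2Q^2\nu+\delta_r\le2\delta_r$. Using (4.2) and $n\ge q^{31}T^2M$, we find

$$
W_T(E)\le q\delta_r=q^2T^2M\nu<\tfrac12.
$$

Each bit $z$ of the final state is thus right with probability above one half, and $\Pr[z=0]=(1+y_{\{z\}})/2$. This proves

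**Theorem 4.2** *If $y$ is feasible in $(D)$ and within $1/n$ of optimal, then the signs of $w$ fixed coordinates of $y$ give the true value of $z_T$.* □

## 5 The Main Result

It remains to show that the final state cannot be guessed. In this section $z_\tau$ denotes the true state, and probabilities refer to the random instance.

Consider an algorithm making at most $T-2$ rounds of at most $p$ queries. We supply $b=Ae$ in an extra first round, and add empty rounds to make $T-1$ in all. By Proposition 2.1, Theorem 2.1 applies after each round with $J=q^6$ and $L=Tp(w+1)$. By (3.1), the bound (2.6) is at most $1/q$.

Let $\mathcal F_j$ consist of the record after $j$ rounds and all tables of times at most $j$. It determines $z_0,\ldots,z_j$. Let $\varepsilon_j$ be the expected total variation distance from uniform of the law of $z_{j+1}$ given $\mathcal F_j$. Clearly $\varepsilon_0=0$.

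To bound $\varepsilon_{j+1}$, consider the tables of time $j+2$. Let $B_{\beta,i,l}(a)$ be the bias of the entry of $X^{j+2,\beta,i,l}$ at address $a$, given the record after $j+1$ rounds. For a state $z$ with addresses $a_1,\ldots,a_k$, put

$$
\psi(z)=\min\Big\{1,\ \sum_\beta\sum_{i=1}^w\prod_{l=1}^kB_{\beta,i,l}(a_l)\Big\}.
$$

Given $\mathcal F_{j+1}$, the true context and addresses for time $j+2$ are known. The tables of that time are independent, and conditioning on earlier tables does not change their laws. So the bits of $z_{j+2}$ are independent, and the bias of each is the product of the biases of its $k$ look-ups. Summing over all $\beta$ covers the true one, and hence

$$
\varepsilon_{j+1}\le\mathbb E\,\psi(z_{j+1}). \tag{5.1}
$$

Next condition on $\mathcal F_j$ only. This fixes all local queries of round $j+1$. By Theorem 2.1, the function $\psi$ then depends only on the units of time $j+2$. The state $z_{j+1}$ depends only on the units of time $j+1$. Thus $\psi$ and $z_{j+1}$ are conditionally independent. Since $0\le\psi\le1$, replacing $z_{j+1}$ by an independent uniform state $z^*$ gives

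$$
\mathbb E\,\psi(z_{j+1})\le\varepsilon_j+\mathbb E\,\psi(z^*). \tag{5.2}
$$

The addresses of $z^*$ are independent and uniform. Except with probability $Twk\exp(-M)$, every table of time $j+2$ has average bias at most $1/q$. Therefore

$$
\mathbb E\,\psi(z^*)\le Twq^{-k}+Twk\exp(-M)\le2Twq^{-k}.
$$

Together with (5.1) and (5.2), this yields $\varepsilon_{T-1}\le2T^2wq^{-k}=2w/q^2$.

The output is a function of $\mathcal F_{T-1}$. By Theorem 4.2, it is feasible in $(D)$ and within $1/n$ of optimal with probability at most

$$
2^{-w}+2w/q^2\le1/q.
$$

This holds for every value of the algorithm's random choices, and so also on average over them.

Finally, given $\alpha$ and $\epsilon$, choose $\alpha'$ with $\alpha<\alpha'<\min\{1,\alpha+\epsilon\}$, and put $r'=\lceil3r\alpha'/(1-\alpha')\rceil$. As $r\to\infty$,

$$
\frac{r'}{3r+r'+40}\to\alpha',\qquad \frac r{3r+r'+40}\to\frac{1-\alpha'}3.
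$$

Fix a sufficiently large $r$. Since $q$ is within a constant factor of $n^{1/(3r+r'+40)}$, for large $n$ we have $p\ge n^\alpha$, $T-2\ge n^{(1-\alpha)/3-\epsilon}$ and $1/q\le\epsilon$. We have proved

**Theorem 5.1** *Fix $0\le\alpha<1$ and $\epsilon>0$. For every sufficiently large $n$ there are an integer $m$ and a distribution on matrices $A\in\mathbb R^{m\times n}$ of full row rank with the following property. Let $b=Ae$ and $c=e$, so that $x=s=e$ is on the central path with duality gap $n$. Consider any randomised algorithm that is given $b$ and $c$ and accesses $A$ only through products and exact Newton systems (2.1), in at most*

$$
n^{(1-\alpha)/3-\epsilon}
$$

*rounds of at most $n^\alpha$ queries each. The probability that it returns a feasible solution of $(D)$ within $1/n$ of optimal is at most $\epsilon$. In particular, it returns a feasible primal-dual pair with duality gap at most $1/n$ with probability at most $\epsilon$.* □

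Taking $\alpha=0$ gives the bound of $n^{1/3-\epsilon}$ on fully adaptive queries. One distribution serves for all algorithms, which may know it completely.

## 6 Extensions and Discussion

Theorem 5.1 counts queries, however they are grouped into iterations. Suppose an iteration uses $n^{o(1)}$ of them, for centring, higher-order corrections, or random estimates of weights. Then $n^{1/3-\epsilon}$ iterations are still necessary for every fixed $\epsilon>0$. Optimising over all previous directions costs no queries and is covered as well. No analogue is needed of the condition on the iterates that Todd [19, (5.3)] assumes for methods with centring.

Exact feasibility of the output is not essential. Suppose $A^Ty\le(1+n^{-3})e$ and $b^Ty$ is at least the optimal value minus $1/(2n)$. The optimal value lies in $[0,n]$, so $y/(1+n^{-3})$ is feasible and within $1/n$ of optimal.

The perturbation in (2.4) cannot be omitted. Without it, a single exact product with a vector whose entries in each $u$ are $1,2,4,\ldots$ would reveal every table. Theorem 2.1 shows that a perturbation of size $n^{-2}$ defeats all such devices, however extreme the scalings.

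The exponent $1/3$ is the limit of this family. For $p=1$ there are $T$ steps, about $T$ context values per step, and about $T$ constraints per block. Moreover, $M=q^9T$ products reveal all the hidden matrices, since each product can return one column of every $H_g$. Our theorem therefore does not decide whether randomisation can improve on $\sqrt n$ Newton systems. Nor does it treat a single constant-factor reduction of the gap, or algorithms that read the entries of $A$ free of charge. Within the query model, it shows that a power of $n$ is unavoidable already for $t=2\ln n$.
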